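# Resilient functions without low-degree annihilators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The junta learning algorithm of Mossel, O'Donnell and Servedio rests on a structural fact: a Boolean function on $k$ bits with no Fourier coefficient below level $t$, where $1\le t<k$, has $\mathbf F_2$-degree at most $k-t$. Linear algebra can exploit a smaller quantity, the least degree of an annihilator, known as the algebraic immunity. It is at most $\min(k-t,\lceil k/2\rceil)$, and Dupin, Méaux and Rossi conjectured that this bound is always attained. We prove their conjecture to within an additive $\lceil\log_2k\rceil$ for all $k$ and $t$, and we prove it exactly when $t\ge k/2+C(\log_2 k)^{1.59}$ for an absolute constant $C$. The examples are random decision trees added to parity.

## 1 Introduction

### 1.1 Background and motivation

Mossel, O'Donnell and Servedio [9] learn a $k$-junta on $n$ variables by playing two methods against each other. If the target has a nonzero Fourier coefficient at a level $t\ge1$, a relevant variable can be found in time roughly $n^t$. If all its coefficients below level $t<k$ vanish, then its $\mathbf F_2$-degree is at most $k-t$, and Gaussian elimination succeeds in time roughly $n^{\omega(k-t)}$. Here $\omega$ is the matrix multiplication exponent. Functions of the second kind are called *strongly balanced up to size $t$*, or *$(t-1)$-resilient*. The degree bound is Theorem 12 of [9], and is also known as Siegenthaler's inequality [11]. Valiant [12] sped up the first method and kept the second.

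Gaussian elimination does not need the target itself to have low degree. An *annihilator* of $f$ is a nonzero multilinear $\mathbf F_2$-polynomial which vanishes on all of $f^{-1}(0)$ or on all of $f^{-1}(1)$. The least degree of an annihilator is the *algebraic immunity* $\mathrm{AI}(f)$. As in the algebraic attacks of Courtois and Meier [4], a learner can solve for an annihilator in time roughly $n^{\omega\,\mathrm{AI}(f)}$.

Without a resilience assumption this saves a factor of two in the exponent, since the degree can be $k$ while $\mathrm{AI}(f)\le\lceil k/2\rceil$ always holds [4]. Can Theorem 12 of [9] be improved in the same way?

Let $A(k,t)$ be the largest algebraic immunity of a function on $k$ bits which is strongly balanced up to size $t$. The two bounds just mentioned give
$$A(k,t)\le\min(k-t,\lceil k/2\rceil)\qquad(1\le t<k).\tag{1}$$
The same quantity arises in cryptography. Applebaum and Lovett [2] showed that predicates for Goldreich's generator need both resilience and algebraic immunity, which raises the question of how few variables such a predicate can have. Dupin, Méaux and Rossi [5] conjectured that (1) is always an equality.

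### 1.2 Our results

We prove two lower bounds. Logarithms are to base 2.

**Theorem 1** *For all $1\le t<k$,*
$$A(k,t)\ge\min(k-t,\lceil k/2\rceil)-\lceil\log k\rceil .$$

**Theorem 2** *There is an absolute constant $C$ such that $A(k,t)=k-t$ whenever $k/2+C(\log k)^{1.59}\le t<k$.*

For large $k$, Theorem 2 covers the values of $t$ which determine the running times in [9] and [12]. In that range, replacing degree by annihilator degree does not improve the structural theorem even by one. Both proofs are probabilistic.

The standard earlier example is $\mathsf{PARITY}_t\oplus\mathsf{MAJ}_{k-t}$ [2], which gives $A(k,t)\ge\lceil(k-t)/2\rceil$. Dupin, Méaux and Rossi [5] found optimal functions by computer on up to 12 variables. Sarkar [10] gave constructions which also control nonlinearity. When $t$ and $k-t$ are both linear in $k$, the published constructions we know guarantee no more than about $(k-t)/2$. Méaux's recent paper [8] discusses the conjecture as open.

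The main idea is to strengthen the induction. We bound the expected dimension of the annihilators inside *every* space of polynomials, in terms of the degrees occurring in that space.

The proof borrows from earlier work. The filtration in Proposition 7 is the linear-algebra form of the Harder–Narasimhan filtration [6]. The maps $u^2$ and $2u-u^2$ in our recursion are those of Arıkan's erasure polarization [3]. Abbe, Sandon, Shashkov and Viazovska [1] used a recursion on degree layers, together with invariant subspaces, to analyze Reed–Muller codes. Their setting has the full affine symmetry group, which resilient functions lack.

### 1.3 Organization

Section 2 sets up notation and reduces the problem to decision trees. Section 3 gives three tools for bounding spaces of annihilators. Section 4 proves Theorems 1 and 2. Section 5 gives the consequences for learning and for the locality of predicates.

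## 2 Preliminaries

Let $\mathcal P_m$ be the space of multilinear $\mathbf F_2$-polynomials in $m$ variables, identified with the functions on $\mathbf F_2^m$. For a Boolean function $h$, let $I(h)\subseteq\mathcal P_m$ be the space of polynomials vanishing on $h^{-1}(1)$. The annihilators of $h$ are the nonzero elements of $I(h)\cup I(h+1)$. We write $\partial_zP=P|_{z=0}+P|_{z=1}$.

**Fact 3** *Let $h$ be a function on $k$ bits which has a decision tree of depth at most $d<k$ and does not depend on some variable $z$. Then $f=h\oplus\mathsf{PARITY}_k$ is strongly balanced up to size $k-d$, and $\mathrm{AI}(f)\ge\mathrm{AI}(h)$.*

**Proof:** The Fourier coefficients of $h$ lie on sets of size at most $d$, and adding parity replaces each set by its complement. An invertible linear substitution for $z$ turns $f$ into $h+z$ and preserves degrees. Any annihilator of $h+z$ stays nonzero under some setting of $z$, and that restriction annihilates $h$. □

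The same restriction argument shows that adding irrelevant variables does not lower algebraic immunity.

### 2.1 Weighing spaces of polynomials

Order monomials by degree, breaking ties lexicographically. For a subspace $W\subseteq\mathcal P_m$, let $\mathrm{LM}(W)$ be the set of leading monomials of its nonzero elements, and let $w_s(W)$ count those of degree $s$. Then $|\mathrm{LM}(W)|=\dim W$, and $W\subseteq W'$ implies $\mathrm{LM}(W)\subseteq\mathrm{LM}(W')$. For a real sequence $\rho=(\rho_0,\dots,\rho_m)$ put
$$\rho(W)=\sum_s\rho_s\,w_s(W).$$
Throughout, $\psi(u)=2u-u^2$.

**Definition 4** *A* profile *is a nondecreasing sequence $\rho_0,\dots,\rho_m$ in $[0,1]$. It is* self-dual *if $\rho_s+\rho_{m-s}=1$ for all $s$. It is* gentle *if $\rho_s^2\le\psi(\rho_{s-1})$ for $1\le s\le m$.*

The last condition reads $\rho_s^2+(1-\rho_{s-1})^2\le1$, so for a self-dual profile it is enough to check $s\le(m+1)/2$. Unless stated otherwise we set $\rho_{-1}=0$ and $\rho_{m+1}=\rho_m$.

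A function $F$ on subspaces is *supermodular* if $F(V+V')+F(V\cap V')\ge F(V)+F(V')$, and *submodular* if $-F$ is supermodular. For any subspace $X$, the function $V\mapsto\dim(V\cap X)$ is supermodular. The sum of two maximizers of a supermodular function is a maximizer, so there is a unique largest maximizer.

**Fact 5** *Let $\rho$ be a profile.*

*(a) The function $W\mapsto\rho(W)$ is nondecreasing and submodular.*

*(b) Let $T$ be a linear map from $W$ onto $W'$ with kernel $K$. Suppose $\deg TP\le\deg P-c$ whenever $TP\neq0$, where $c\in\{0,1\}$. Then $\rho(W')\le\sum_s\rho_{s-c}\,(w_s(W)-w_s(K))$.*

**Proof:** Let $W_{<s}$ consist of the elements of $W$ of degree less than $s$. Then
$$\rho(W)=\sum_s(\rho_s-\rho_{s-1})\dim(W/W_{<s}).$$
Each summand is nondecreasing and submodular, which gives (a).

Any basis $(P_i)$ of $W'$ has at least $\dim(W'/W'_{<s})$ elements of degree at least $s$. Hence $\rho(W')\le\sum_i\rho_{\deg P_i}$. Now choose one element of $W$ with each leading monomial in $\mathrm{LM}(W)\setminus\mathrm{LM}(K)$. Their images form a basis of $W'$, and (b) follows. □

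### 2.2 Random functions

An *ensemble* is a random Boolean function $h$ whose distribution is invariant under translations of the input and under negation of the output. We write
$$a_h(W)=\mathrm E\dim(W\cap I(h)).$$
This function is supermodular. A sequence $\rho$ *bounds* $h$ if $a_h(W)\le\rho(W)$ for every subspace $W$. In that case Markov's inequality, applied to $h$ and to $h+1$, gives
$$\Pr[\mathrm{AI}(h)\le e]\le2\sum_{s\le e}\binom ms\rho_s.\tag{2}$$

## 3 Tools

We give three operations on bounds. The first moves weight from higher degrees to lower ones. The second adds a level to a decision tree. The third removes a small additive error by conditioning, and is needed only for Theorem 2.

### 3.1 Comparing partial sums is enough

**Proposition 6** *Suppose $\nu$ bounds an ensemble $h$ on $m$ variables. Let $\rho$ be a profile and $\delta\ge0$, and suppose that*
$$\sum_{s\le e}\binom ms(\nu_s-\rho_s)\le\delta\quad\text{for all }e.$$
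*Then $a_h(W)\le\rho(W)+\delta$ for all $W$. The hypothesis holds with $\delta=0$ if $\nu$ and $\rho$ are self-dual and $\nu_s\le\rho_s$ for $s<m/2$.*

**Proof:** It suffices to treat the largest maximizer $W$ of the supermodular function $a_h-\rho$. Translations preserve this function, so they preserve $W$. Hence $W$ is closed under every $\partial_z$.

If the leading monomial of $P$ contains $z$, then deleting $z$ gives the leading monomial of $\partial_zP$. So $\mathrm{LM}(W)$ is closed under taking divisors. Double counting gives $s\,w_s\le(m-s+1)w_{s-1}$. Thus $q_s=w_s(W)/\binom ms$ is nonincreasing, and $q_0\le1$. With $q_{m+1}=0$, summation by parts gives
$$a_h(W)-\rho(W)\le\nu(W)-\rho(W)=\sum_e(q_e-q_{e+1})\sum_{s\le e}\binom ms(\nu_s-\rho_s)\le\delta.$$

In the self-dual case the summands at $s$ and $m-s$ cancel, so the partial sums at $e$ and $m-1-e$ are equal. One of these two indices is less than $m/2$. □

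### 3.2 Adding a level to a tree

We begin with a general statement about random subspaces.

**Proposition 7** *Let $Q$ be an $\mathbf F_2$-space of dimension $N$. To each random subspace $X\subseteq Q$ one can assign a number $\|X\|^2$, depending only on its distribution, with the following properties.*

*(a) If $X,X'$ are independent, then $\mathrm E\dim(X\cap X')\le\frac12(\|X\|^2+\|X'\|^2)$.*

*(b) Suppose $\delta\ge0$ and $\mathrm E\dim(V\cap X)\le\delta+r_1+\dots+r_{\dim V}$ for every subspace $V$. Then $\|X\|^2\le2\delta+\sum_{j\le N}r_j^2$.*

**Proof:** Put $F(V)=\mathrm E\dim(V\cap X)$ and $Q_0=0$. As long as $Q_{i-1}\ne Q$, choose $Q_i\supsetneq Q_{i-1}$ to maximize
$$\theta_i=\frac{F(Q_i)-F(Q_{i-1})}{\dim Q_i-\dim Q_{i-1}}.$$
Maximality gives $1\ge\theta_1\ge\dots\ge\theta_l\ge0$. Set $\theta_{l+1}=0$. Let $\mu_1\ge\dots\ge\mu_N$ list each $\theta_i$ with multiplicity $\dim(Q_i/Q_{i-1})$, and define $\|X\|^2=\sum_j\mu_j^2$. By construction $F(Q_i)=\mu_1+\dots+\mu_{\dim Q_i}$.

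For a subspace $V$ put $V_i=V\cap Q_i$. Supermodularity and the choice of $Q_i$ give
$$F(V_i)-F(V_{i-1})\le F(V_i+Q_{i-1})-F(Q_{i-1})\le\theta_i(\dim V_i-\dim V_{i-1}).$$
We also have $\dim V_i-\dim V_{i-1}\le\dim(Q_i/Q_{i-1})$. Summing over $i$ yields both
$$F(V)\le\sum_i(\theta_i-\theta_{i+1})\dim(V\cap Q_i)\qquad\text{and}\qquad F(V)\le\mu_1+\dots+\mu_{\dim V}.$$

For (a), apply the first bound with $V=X'$, and then the second bound for $X'$. With primes marking the data of $X'$,
$$\mathrm E\dim(X\cap X')\le\sum_i(\theta_i-\theta_{i+1})F'(Q_i)\le\sum_j\mu_j\mu_j'\le\tfrac12(\|X\|^2+\|X'\|^2).$$
For (b), we have
$$\|X\|^2=\sum_i(\theta_i-\theta_{i+1})F(Q_i)\le\delta+\sum_j\mu_jr_j\le\delta+\tfrac12\|X\|^2+\tfrac12\sum_jr_j^2.\qquad\square$$

**Definition 8** *Let $h$ be an ensemble on $m$ variables. Its* extension *$h^+$ is the following random function on $m+2$ variables. Choose a uniformly random variable $z$, which will be ignored. Choose a uniformly random variable $x$ among the others. Draw independent copies $h_0,h_1$ of $h$ on the remaining $m$ variables, and output $h_x$.*

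The extension is an ensemble, since flipping $x$ only exchanges $h_0$ and $h_1$. Extending raises the decision tree depth by at most one.

**Proposition 9** *If a gentle profile $\rho$ bounds $h$, then $h^+$ is bounded by the sequence $\nu$ defined by*
$$\binom{m+2}{s+1}\nu_{s+1}=\binom m{s+1}\rho_{s+1}^2+2\binom ms\rho_s+\binom m{s-1}\psi(\rho_{s-1})\qquad(-1\le s\le m+1).\tag{3}$$

**Proof:** We first treat $g=h_x$, as a function of $m+1$ variables. Fix $W\subseteq\mathcal P_{m+1}$ and condition on the choice of $x$. For $b\in\{0,1\}$ put
$$K_b=\{P\in W:P|_{x=1-b}=0\},\qquad A_b=K_b|_{x=b},\qquad B_b=W|_{x=b}.$$
Restriction identifies $Q=W/(K_0+K_1)$ with each $B_b/A_b$. Let $X_b\subseteq Q$ be the image of $B_b\cap I(h_b)$. The subspaces $X_0$ and $X_1$ are independent.

The map $W\cap I(g)\to Q$ has image inside $X_0\cap X_1$. Its kernel has dimension $\sum_b\dim(A_b\cap I(h_b))$. By Proposition 7(a),
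$$\mathrm E\dim(W\cap I(g))\le\sum_b\Big(a_h(A_b)+\tfrac12\|X_b\|^2\Big).$$

To bound $\|X_b\|^2$, let $\delta_b=\rho(A_b)-a_h(A_b)\ge0$. Let $r_1\ge r_2\ge\cdots$ list each $\rho_s$ with multiplicity $w_s(B_b)-w_s(A_b)$. If $V\subseteq Q$ has preimage $U$ in $B_b$, then $A_b\subseteq U\subseteq B_b$, and
$$\mathrm E\dim(V\cap X_b)=a_h(U)-a_h(A_b)\le\delta_b+\rho(U)-\rho(A_b)\le\delta_b+r_1+\dots+r_{\dim V}.$$
Write $\rho^2$ and $\psi\rho$ for the profiles $(\rho_s^2)$ and $(\psi(\rho_s))$. Proposition 7(b) gives $\|X_b\|^2\le2\delta_b+\rho^2(B_b)-\rho^2(A_b)$. On substituting, the unknown quantities $\delta_b$ cancel, and we obtain
$$\mathrm E\dim(W\cap I(g))\le\tfrac12\sum_b\Big((\psi\rho)(A_b)+\rho^2(B_{1-b})\Big).$$

The space $K_b$ is $A_b$ multiplied by the indicator of $x=b$, so $w_s(K_b)=w_{s-1}(A_b)$. It is also the kernel of the restriction $W\to B_{1-b}$. By Fact 5(b),
$$(\psi\rho)(A_b)+\rho^2(B_{1-b})\le\sum_s\Big(\rho_s^2\,w_s(W)+\big(\psi(\rho_{s-1})-\rho_s^2\big)w_s(K_b)\Big).$$
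Every monomial in $\mathrm{LM}(K_b)$ belongs to $\mathrm{LM}(W)$ and contains $x$. So the average of $w_s(K_b)$ over $x$ is at most $\frac s{m+1}w_s(W)$. For $s\geq1$ its coefficient is nonnegative because $\rho$ is gentle. Thus $g$ is bounded by
$$\lambda_s=\Big(1-\frac s{m+1}\Big)\rho_s^2+\frac s{m+1}\,\psi(\rho_{s-1}).$$
This is a profile. Indeed, both averaged terms are nondecreasing in $s$, and increasing $s$ moves weight to the larger one.

We now add the ignored variable. Fix $W\subseteq\mathcal P_{m+2}$, condition on $z$, and let $K$ be the kernel of $\partial_z$ on $W$. Since $\partial_z$ maps $I(h^+)$ into $I(g)$,
$$\dim(W\cap I(h^+))\le\dim(K\cap I(g))+\dim(\partial_zW\cap I(g)).$$
By Fact 5(b), the expectation is at most
$$\sum_s\Big(\lambda_{s-1}w_s(W)+(\lambda_s-\lambda_{s-1})w_s(K)\Big).$$
The monomials in $\mathrm{LM}(K)$ belong to $\mathrm{LM}(W)$ and avoid $z$. So the average of $w_s(K)$ over $z$ is at most $(1-\frac s{m+2})w_s(W)$. Hence $h^+$ is bounded by $\nu_s=(1-\frac s{m+2})\lambda_s+\frac s{m+2}\lambda_{s-1}$. Expanding, and using $u^2+\psi(u)=2u$, gives (3). □

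We record three properties of (3). First, $\nu_{s+1}$ is a convex combination of $\rho_{s+1}^2$, $\rho_s$ and $\psi(\rho_{s-1})$. Second, $\nu$ is self-dual when $\rho$ is, because $\psi(1-u)=1-u^2$. Third, the partial sums telescope:
$$\sum_{s\le e}\binom{m+2}{s+1}\nu_{s+1}=4\sum_{s<e}\binom ms\rho_s+\binom me(2\rho_e+\rho_e^2)+\binom m{e+1}\rho_{e+1}^2.\tag{4}$$

### 3.3 Removing an additive error

**Proposition 10** *Let $\rho$ be a profile and $0<\epsilon<1/2$. Suppose an ensemble $h$ satisfies $a_h(W)\le(1-2\epsilon)\rho(W)+\epsilon^2/2$ for all $W$. Then conditioning $h$ on a suitable event of positive probability gives an ensemble bounded by $\rho$.*

**Proof:** Let $U$ be the largest maximizer of $a_h-(1-\epsilon)\rho$. It is translation invariant. Comparing with the zero space gives
$$(1-\epsilon)\rho(U)\le a_h(U)\le(1-2\epsilon)\rho(U)+\epsilon^2/2.$$
So $\rho(U)\le\epsilon/2$, and then $a_h(U)\le\epsilon/2$.

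Let $G$ be the event that $U\cap I(h)=U\cap I(h+1)=0$. It has probability at least $1-\epsilon$, and it is invariant under translations and negation. For any $W$,
$$\mathbf 1_G\cdot\dim(W\cap I(h))\le\dim((W+U)\cap I(h))-\dim(U\cap I(h)).$$
By the choice of $U$ and Fact 5(a), the expectation of the right side is at most
$$(1-\epsilon)\big(\rho(W+U)-\rho(U)\big)\le(1-\epsilon)\rho(W).$$
Dividing by $\Pr[G]$ completes the proof. □

## 4 Decision trees with large algebraic immunity

### 4.1 Depth $d$ on $2d$ variables

**Theorem 11** *For every $d\ge1$ there is a function $h$ on $2d$ variables which ignores at least one variable, has a decision tree of depth $d$, and satisfies $\mathrm{AI}(h)\ge d-\lceil\log d\rceil$.*

**Proof:** Let $h^{(0)}$ be a uniformly random constant on no variables, and let $h^{(d+1)}$ be the extension of $h^{(d)}$. For integers $y\ge0$ define
$$\phi(-y)=2^{-2^y},\qquad\phi(y)=1-2^{-2^y}.$$
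We claim that $\rho_s=\phi(s-d)$ bounds $h^{(d)}$. This profile is self-dual. It is gentle because $\rho_s^2=\rho_{s-1}$ for $1\le s\le d$. The claim holds for $d=0$, since $\phi(0)=1/2$.

Assume the claim for $d$, and let $\nu$ be given by (3). For $s<d$ put $u=\phi(s-d)\le1/4$. Then $\nu_{s+1}$ is a convex combination of $\phi(s+1-d)^2=u$, of $u$, and of $\psi(u^2)\le2u^2\le u$. Hence $\nu_{s+1}\le\phi\big((s+1)-(d+1)\big)$. Since $\nu$ is self-dual, Proposition 6 proves the claim for $d+1$.

Now take $y=\lceil\log d\rceil+1$, so that $2^y\ge2d$. By (2),
$$\Pr[\mathrm{AI}(h^{(d)})\le d-y]\le2\cdot2^{-2d}\sum_{s<d}\binom{2d}s<1.\qquad\square$$

**Proof of Theorem 1:** Let $d=\min(k-t,\lfloor k/2\rfloor)$. Pad the function of Theorem 11 to $k$ variables and apply Fact 3. This gives $A(k,t)\ge d-\lceil\log d\rceil$. The theorem follows because $\min(k-t,\lceil k/2\rceil)\le d+1$ and $\lceil\log d\rceil+1\le\lceil\log k\rceil$. □

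The logarithmic loss is really present in a typical tree from this ensemble. The $2^d$ leaf labels are independent, so with probability tending to 1 some subtree of height $\lfloor\log d\rfloor-1$ is constant. The indicator of the path to it is an annihilator of degree $d-\lfloor\log d\rfloor+1$. To remove the loss we will condition at every level.

### 4.2 Immunity equal to depth

The conditioning must begin from a tree which has lost nothing so far.

**Proposition 12** *Let $r=2^\ell$ and $v=3^\ell$. There is an ensemble of depth-$r$ decision trees on $v$ variables which is bounded by a self-dual profile $p$, where $p_s=0$ for $s<r$ and $\binom v{r+j}p_{r+j}\le3^rv^j$ for $j\ge0$.*

**Proof:** Let $M$ be the $\ell$-fold composition of the three-input function "if $x$ then $y$ else $z$". It has depth $r$. Call a set $S$ of variables *winning* if the $\ell$-fold composition of three-input majority accepts its indicator.

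Any two inputs of "if $x$ then $y$ else $z$" can force either output. By induction, if $S$ is not winning, then the variables outside $S$ can be fixed so that $M$ becomes either constant we choose. If $\prod_{i\in S}x_i$ is a top-degree monomial of $P$, it survives such a restriction. So the leading monomial of every annihilator of $M$ is winning.

Apply a uniformly random permutation, translation and output negation to $M$. Let $p_s$ be the fraction of $s$-sets which are winning. Each degree-$s$ monomial in $\mathrm{LM}(W)$ is winning for the permuted function with probability $p_s$, so $p$ bounds this ensemble.

The winning sets are closed upward, and exactly one of each complementary pair is winning. Hence $p$ is a self-dual profile. There are $3^{r-1}$ minimal winning sets, each of size $r$, which gives the stated bounds. □

**Theorem 13** *For every $N\ge1$ there is a decision tree of depth $N$ and algebraic immunity $N$ on at most $2N+O\big((\log(N+1))^{\log3}\big)$ variables.*

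**Proof:** The immunity of a tree never exceeds its depth. Fixing the root variable lowers the depth by one and the immunity by at most one. So we may assume that $N$ is larger than any given constant.

*Parameters.* Let $L=\lceil\log N\rceil+1$. Let $r=2^\ell$ be the least power of two with $r\ge4(L+1)$, and put $v=3^\ell$ and $\sigma=v-2r$. Then $\sigma$ is odd, $2L+1<\sigma\le N$, and $\sigma=O((\log N)^{\log3})$. Put
$$\gamma=N^{-3},\qquad\eta=N^{-5},\qquad\epsilon=N^{-7}.$$

Fix $d$ with $r\le d\le N$. Write $m=2d+\sigma\le3N$ and $b_s=\binom ms$. For $0\le j\le L$ let
$$u_j=2^{-2^{L-j}},\qquad n_j=2^{d+r}m^{j+1},\qquad\tau_j=n_j/b_{d+j}.$$
Define $\bar\rho_s$ for $s<m/2$ by
$$\bar\rho_s=\begin{cases}1/2&\text{if }d+L\le s<m/2,\\ u_j+\tau_j&\text{if }s=d+j,\ 0\le j<L,\\ \bar\rho_{s+1}^{\,2}&\text{if }s<d,\end{cases}$$
and extend it by self-duality. Let $B=\{s:m/2<s\le m-d-L\}$, which contains $(m+1)/2$. Obtain $\rho$ from $\bar\rho$ by adding $m\eta$ at every index in $B$. This extra weight will pay for the conditioning.

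We show by induction on $d$ that $\rho$ bounds some ensemble of decision trees of depth at most $d$ on $m$ variables.

*Step 1: estimates.* We have
$$b_d=\binom{2d}d\prod_{i=1}^\sigma\frac{2d+i}{d+i}.$$
The product increases with $d$, and at $d=r$ it equals $\binom vr/\binom{2r}r\ge(v/4r)^r$. Also $v/r\ge r^{0.58}$ and $\binom{2d}d\ge4^d/(2d+1)\ge4^d2^{-r}$. For large $N$ it follows that $b_d\ge4^{d+r}r^{r/2}$.

Next, $m\le vd/r\le r^{1.6}2^{d/r}$, so $m^{L+1}\le r^{0.4r}2^d$. Therefore
$$\tau_L\le r^{-r/10},\qquad b_d\tau_0^2\le m^2r^{-r/2},\qquad b_du_0^2\le2^{3N-4N}.$$
Since $r\ge\log N$, for large $N$ we obtain
$$\tau_L\le N^{-20},\qquad b_d\,\bar\rho_d^{\,2}\le N^{-20}.\tag{5}$$

For $0\le j<L$ we have $\tau_j\le\tau_{j+1}\le m\tau_j$ and $u_{j+1}^2=u_j$. The inequality $(x+y)^2\le(1+c)x^2+(1+1/c)y^2$ gives
$$\bar\rho_{d+j+1}^{\,2}\le\Big(1+\frac1{2m^2}\Big)u_j+3m^2\tau_{j+1}^2.\tag{6}$$
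By (5), the right side is at most $\frac32\bar\rho_{d+j}\le\psi(\bar\rho_{d+j})$. Gentleness at the other indices is immediate, so $\bar\rho$ is a gentle profile. Passing to $\rho$ raises the last run of values $1/2$ by at most $3N^{-4}$, and the next value is nearly $3/4$. So $\rho$ is also a gentle profile.

*Step 2: the base case.* For $d=r$ we have $m=v$. The profile of Proposition 12 satisfies $p_s\le\bar\rho_s$ for $s<m/2$. By Proposition 6, that ensemble is bounded by $\bar\rho$, and hence by $\rho$.

*Step 3: the lower half.* Suppose $\rho$ bounds $h$ at depth $d<N$. Primes will denote quantities at depth $d+1$. Let $\nu$ and $\bar\nu$ be obtained from $\rho$ and $\bar\rho$ by (3). We claim that
$$\bar\nu_{s+1}\le(1-\gamma)\bar\rho'_{s+1}\qquad(d\le s<m/2).\tag{7}$$

If $s\ge d+L$, then $\bar\rho_{s-1}\le\bar\rho_s=\bar\rho_{s+1}=1/2$. So
$$\bar\nu_{s+1}\le\frac12-\frac{b_{s+1}-b_{s-1}}{4b'_{s+1}}=\frac12-\frac{m-2s}{4(m+2)},$$
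which implies (7).

Now let $s=d+j$ with $0\le j<L$. We have
$$b_{s-1}\psi(\bar\rho_{s-1})\le2b_{s-1}\bar\rho_{s-1}\le\tfrac12b_{s-1}u_j+2n_j/m.$$
For $j\ge1$ this uses $u_{j-1}=u_j^2\le u_j/4$. For $j=0$ it uses $\bar\rho_{d-1}\le2u_0^2+2\tau_0^2$ and (5). By (5) we also have $3m^2b_{s+1}\tau_{j+1}^2=3m^3n_j\tau_{j+1}\le n_j/m$.

Substitute these bounds and (6) into (3). Since $b_{s-1}\ge2b_{s+1}/m^2$ and $b'_{s+1}\le4b_{s+1}$, we get
$$b'_{s+1}\bar\nu_{s+1}\le\Big(1-\frac1{8m^2}\Big)b'_{s+1}u_j+\Big(2+\frac3m\Big)n_j.$$
On the other hand $b'_{s+1}\bar\rho'_{s+1}=b'_{s+1}u_j+n_j'$, where $n'_j\ge(2+4/m)n_j$. This proves (7).

The indices below $d$ carry very little weight. For $s<d$ we have $\bar\rho_s\le\bar\rho_d^{\,2}$, so (4) and (5) give
$$\delta:=\sum_{s<d}b'_{s+1}\bar\nu_{s+1}\le4(d+1)\,b_d\,\bar\rho_d^{\,2}\le\epsilon^2/2.$$

*Step 4: partial sums.* We show that for every $e$,
$$T(e):=\sum_{s\le e}b'_{s+1}\big(\nu_{s+1}-(1-2\epsilon)\rho'_{s+1}\big)\le\delta.\tag{8}$$
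If $e<(m-1)/2$, no index of $B$ is involved, and (8) follows from (7) and $2\epsilon\le\gamma$.

Let $e\ge(m-1)/2$. Put $Z=\sum_{s\in B,\,s\le e}b_s$. Put $Y=b_{e+1}$ if $e+1\in B$, and $Y=0$ otherwise. Since $(m+1)/2\in B$, we have $Y+Z\ge2^m/(m+1)$. We split $T(e)$ into four sums.

- By self-duality, $\sum_{s\le e}b'_{s+1}(\bar\nu_{s+1}-\bar\rho'_{s+1})$ equals the same sum taken over $s\le m-1-e$. By (7) it is at most $\delta-\gamma Y/2$. Here we use that if $e+1\in B$, then the last index $s=m-1-e$ has $\bar\rho'_{s+1}=1/2$ and $b'_{s+1}\ge b_s=Y$.

- By (4), $\sum_{s\le e}b'_{s+1}(\nu_{s+1}-\bar\nu_{s+1})\le4m\eta Z+2m\eta Y$.

- We have $B'=B+1$ and $(m+2)b'_{s+1}\ge4(m+1)b_s$. Hence $\sum_{s\le e}b'_{s+1}(\bar\rho'_{s+1}-\rho'_{s+1})\le-4(m+1)\eta Z$.

- Finally, $2\epsilon\sum_{s\le e}b'_{s+1}\rho'_{s+1}\le8\epsilon2^m\le\eta(Y+Z)$.

Adding these gives
$$T(e)\le\delta-\big(\gamma/2-(2m+1)\eta\big)Y-3\eta Z\le\delta,$$
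which is (8).

*Step 5: conclusion.* By Proposition 9, $\nu$ bounds $h^+$. By (8) and Proposition 6, $a_{h^+}(W)\le(1-2\epsilon)\rho'(W)+\epsilon^2/2$ for all $W$. Proposition 10 then gives an ensemble bounded by $\rho'$. It is obtained from $h^+$ by conditioning, so its trees have depth at most $d+1$. This completes the induction.

At $d=N$, (2) and (5) give $\Pr[\mathrm{AI}(h)<N]\le2N\cdot N^{-20}<1$. □

**Proof of Theorem 2:** Let $N=k-t$. Since $\log3<1.59$, for a suitable $C$ the tree of Theorem 13 uses fewer than $k$ variables. Pad it to $k$ variables and apply Fact 3. This gives $A(k,t)\ge k-t$, and (1) gives the reverse inequality. □

## 5 Consequences

### 5.1 Learning juntas with annihilators

For completeness we justify the learning step described in the introduction. It is the usual linearization argument [4].

**Proposition 14** *Given uniform random examples of a nonconstant $k$-junta $f$ on $n$ variables, one can find a relevant variable with confidence $1-\delta$ in time $n^{\omega\,\mathrm{AI}(f)}\cdot\mathrm{poly}(2^k,n,\log(1/\delta))$.*

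**Proof:** For $e=1,2,\dots$ and $b\in\{0,1\}$, look for a nonzero polynomial of degree at most $e$ which vanishes on all examples labeled $b$. This is a linear system in $D\le(n+1)^e$ unknowns.

If $P$ does not vanish on $f^{-1}(b)$, then $P\cdot(f+b+1)$ is a nonzero polynomial of degree at most $2k$. So a random example rules out $P$ with probability at least $4^{-k}$, by the minimum distance of Reed–Muller codes [7]. By a union bound, $O(4^k(D+\log(k/\delta)))$ examples leave only true annihilators.

The first solution therefore appears at $e=\mathrm{AI}(f)$, and it is nonconstant. It contains no irrelevant variable $z$, since otherwise $\partial_zP$ would be an annihilator of smaller degree. □

Suppose this step is combined with a Fourier search which reaches level $t$ in time roughly $n^{ct}$, for a constant $0<c<\omega$. For large $k$, apply Theorem 2 with $t=\lceil\omega k/(\omega+c)\rceil$. On the resulting function both procedures have exponent at least $\frac{c\,\omega}{c+\omega}k-O(1)$.

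For $c=1$ this is the exponent $\frac\omega{\omega+1}k$ of [9]. For $c=\omega/3$ it is the exponent $\omega k/4$ of [12]. So substituting Proposition 14 for the degree-based step improves neither exponent. This statement concerns these two procedures only; we do not claim that our functions are hard for every learner.

### 5.2 The locality of predicates

**Corollary 15** *There is an absolute constant $C$ such that, for $e\ge2$ and $q\ge e+C(\log e)^{1.59}$, the least number of variables of a $q$-resilient function with algebraic immunity at least $e$ is exactly $q+e+1$.*

**Proof:** Let such a function have $k$ variables. It is neither parity nor its negation, so $q+1<k$, and (1) gives $k\ge q+e+1$. Theorem 13 and Fact 3 attain this value. □

## 6 Conclusion

The upper bound (1) is correct to within $\lceil\log k\rceil$ everywhere, and it is exact once $t$ exceeds $k/2$ by a polylogarithmic amount. We have not proved equality for smaller $t$, so the full conjecture of Dupin, Méaux and Rossi remains open. Our profiles need about $\log k$ degrees to fall from $1/2$ to $2^{-k}$, so closing the gap appears to require a different estimate near degree $k/2$.

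Our trees are random and have exponentially many leaves. For cryptographic use one would like more.

**Question:** *Is there a polynomial-time computable family of functions on $k$ bits whose resilience and algebraic immunity are both $(1/2-o(1))k$?*
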